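\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{\bf Linear Quadratic Stackelberg Stochastic Differential Games: Closed-Loop Strategies without Observation of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic Stackelberg stochastic differential game in which the leader observes the state path but not the driving Brownian motion. The coefficients are deterministic, the weights satisfy the standard definiteness conditions, the controls enter only the drift, and a controllability condition is assumed. As in the formulation of Li and Shi, the follower takes the leader's control process as given. The leader may randomize publicly and use any bounded feedback that can be approximated by sampled-data feedbacks. She is charged the cost of the worst solution of the closed-loop forward-backward system. Under a rank condition on the diffusion, which is automatic for one Brownian motion, her value equals the open-loop Riccati value for almost every initial state. It is approached by strategies whose closed-loop system has exactly one solution. For constant diffusion coefficients the rank condition is sharp. For almost every time-invariant game with $n\geqslant2$ states and $d$ purely multiplicative noises, and almost every initial state, the two values agree if and only if $d\leqslant n$. When the diffusion has constant rank, we identify the closed-loop value by Markov control problems in dimension $2n$. Finally, we give a scalar game in which every state feedback that supports the optimum exactly also has solutions of arbitrarily large cost.

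\section{Introduction}

We begin with the notation. Fix $T>0$. A {\it basis} is a filtered probability space $(\Omega,\F,\mathbb F,\mathbb P)$ satisfying the usual conditions, together with a standard $\mathbb F$-Brownian motion $(W,\xi)$. Here $W$ is $d$-dimensional and drives the state, while $\xi$ has countably many components and serves as a public randomizing signal. The basis whose filtration is generated by $(W,\xi)$ is called {\it canonical}. We write $\|f\|^2=\E\int_0^T|f(s)|^2ds$. A {\it control} is a progressively measurable process with finite norm. The letter $c$ denotes a positive constant which may change from line to line.

The state satisfies the stochastic differential equation (SDE for short)
\begin{equation}\label{state}
dx=(Ax+B_1u_1+B_2u_2)ds+\Sigma(s,x)dW,\qquad x(0)=x_0\in\R^n,
\end{equation}
where the $j$th column of $\Sigma(s,x)$ is $C_j(s)x+\sigma_j(s)$. For $v\in\R^d$ and $\zeta=(\zeta_1,\dots,\zeta_d)\in\R^{n\times d}$, put
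\[
C[v]=\sum_jv_jC_j,\qquad \sigma[v]=\sum_jv_j\sigma_j,\qquad \C(\zeta)=\sum_jC_j^\top\zeta_j .
\]
Let $\Pi(s,x)$ be the orthogonal projection onto $\ker\Sigma(s,x)$. Player 1 (the follower) and Player 2 (the leader) choose $\R^{m_i}$-valued controls $u_i$ and pay
\begin{equation}\label{cost}
J_i=\E\bigg\{\int_0^T\big[\la Q_ix,x\ra+\la R_iu_i,u_i\ra\big]ds+\la G_ix(T),x(T)\ra\bigg\},\qquad i=1,2.
\end{equation}
We abbreviate $u_2$ to $u$. When the follower responds optimally to the process $u$, the state is denoted by $x^u$ and the leader's cost by $J(x_0;u)$. Her {\it open-loop value} is $V_2(x_0)=\inf_uJ(x_0;u)$.

Linear-quadratic (LQ for short) games of this kind go back to Bagchi and Ba\c{s}ar \cite{BB} and Yong \cite{Yong}. Sun and Yong \cite{SY} and Sun et al.\ \cite{SLY} developed the notion of closed-loop solvability for LQ problems. Li and Shi \cite{LS} brought it to the game (\ref{state})--(\ref{cost}) with $d=1$ and $\sigma_1=0$; see also \cite{LS2,LS3}. In their definition the leader announces a rule and the follower responds to the control process which it generates. The closed-loop system is then a fully coupled forward-backward SDE (FBSDE for short). This is the behavior of a representative small follower, and we adopt it. A different game arises when the follower takes into account his own influence on the leader's feedback; see Bensoussan et al.\ \cite{BCS}, Hern\'andez et al.\ \cite{HHHP} and L\"u et al.\ \cite{LMW}. In that setting, \cite{HHHP} argues that closed-loop strategies should not have access to the noise. A leader who evaluates the worst equilibrium is considered by Li et al.\ \cite{LZZ}. In macroeconomics, the search for a rule with a unique and desirable equilibrium is called the implementation problem; see \cite{BW,Bassetto,ACK,Loisel} for models in discrete time.

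Our starting point is the nonanticipating control found in \cite{LS}. It has the form
\begin{equation}\label{LSrule}
u=\Theta x+\tilde\Theta p,\qquad dp=(\cdots)ds+Cp\,dW .
\end{equation}
To compute $p$, the leader needs $W$. Nothing of this kind occurs in the corresponding one-player problem, where the optimal control is a function of the current state. She may try to infer $W$ from $x$, but the inference depends on the follower's action, which in turn anticipates the result of the inference. It also becomes singular when $Cx$ vanishes. We therefore ask what the leader can guarantee from the state path alone, and whether she can make the closed-loop FBSDE uniquely solvable. To our knowledge, these questions have not been answered for this game.

Assume the standard conditions (H1)--(H2) and the controllability condition (H3) of Section 2. Let $V^c(x_0)$ be the infimum of the worst equilibrium cost over bounded, publicly randomized feedbacks on the state path that can be approximated by sampled-data feedbacks (Definitions \ref{def1} and \ref{def2}). Put
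\begin{equation}\label{good}
\mathcal N(s)=\{v:C[v](s)=0,\ \sigma[v](s)=0\},\qquad \mathcal G(s)=\{x:\ker\Sigma(s,x)=\mathcal N(s)\}.
\end{equation}
We call the noise {\it visible} if $\mathcal G(s)\neq\emptyset$ for a.e.\ $s$. This always holds when $d=1$. Our results are as follows.

\begin{itemize}
\item If the noise is visible, then $V^c=V_2$ at almost every initial state, and the value is approached by strategies with a unique equilibrium (Theorem \ref{thmA}).
\item For constant $C_j,\sigma_j$, visibility is necessary for this equality to hold in all games. For constant coefficients, $\sigma_j=0$ and $n\geqslant2$, almost every game and initial state have $V^c=V_2$ if $d\leqslant n$, and $V^c>V_2$ if $d>n$ (Theorems \ref{thmB} and \ref{thmC}).
\item If $\Sigma$ has constant rank, then at every initial state $V^c$ is given by Markov control problems in dimension $2n$. It is again approached by strategies with a unique equilibrium (Theorem \ref{thmD}).
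\item The approximation cannot be removed in general, even if all measurable feedbacks are allowed (Proposition \ref{exact}).
\end{itemize}

The upper bounds come from a controller which keeps the follower's backward variable in its memory, in the spirit of Kydland and Prescott \cite{KyP}, and runs a model of the target outcome, like the guides of \cite{KS}. The model is driven by a Brownian motion assembled from the observed noise and the public signal. The lower bounds come from an equilibrium in which the follower makes no use of the hidden noise. We construct it by a discretization, a fixed point and a weak limit, a scheme used in \cite{CDL} for mean field games. The splitting of $W$ along $\ker\Sigma$ is familiar from stochastic flows \cite{ELL}.

Section 2 contains the assumptions, the open-loop solution and the definitions. Section 3 treats the follower's response to a given closed-loop strategy. Section 4 treats the problem of the leader and contains the main theorems. Section 5 lists some remaining questions.

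\section{Preliminaries}

The following two assumptions are in force throughout.

\textbf{(H1)} All coefficients are deterministic and piecewise continuous, that is, right-continuous with left limits and finitely many jumps. The functions $C_j,\sigma_j$ are continuous.

\textbf{(H2)} The weights are symmetric, $Q_i\geqslant0$, $G_i\geqslant0$, and $R_i$ is uniformly positive definite, $i=1,2$.

Then the Riccati equation
\[
\dot P^1+P^1A+A^\top P^1+\sum_jC_j^\top P^1C_j-P^1B_1R_1^{-1}B_1^\top P^1+Q_1=0,\qquad P^1(T)=G_1,
\]
has a solution on $[0,T]$. Set
\[
F_1=-B_1R_1^{-1}B_1^\top,\qquad \hat A=A+F_1P^1,\qquad F_2=P^1B_2,\qquad b=F_1\eta^\sigma,
\]
where $\dot\eta^\sigma=-\hat A^\top\eta^\sigma-\sum_jC_j^\top P^1\sigma_j$ and $\eta^\sigma(T)=0$. Let $d\Phi=\hat A\Phi\,ds+\sum_jC_j\Phi\,dW^j$, $\Phi(0)=I$, and put $\Phi(r,s)=\Phi(r)\Phi(s)^{-1}$.

We recall the follower's solution; see \cite{SLY} and \cite[Theorem 3.1]{LS}. Its proof by completion of squares is valid on every basis. The unique best response to a control $u$ is $u_1=-R_1^{-1}B_1^\top(P^1x^u+\eta^u+\eta^\sigma)$, where
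\begin{equation}\label{fb}
\left\{\begin{aligned}
dx^u&=(\hat Ax^u+F_1\eta^u+B_2u+b)ds+\Sigma(s,x^u)dW,&& x^u(0)=x_0,\\
d\eta^u&=-[\hat A^\top\eta^u+\C(\zeta^u)+F_2u]ds+\zeta^udW+dN^u,&&\eta^u(T)=0,
\end{aligned}\right.
\end{equation}
and $N^u$ is a square integrable martingale orthogonal to $W$. We have
\begin{equation}\label{eta}
\eta^u(s)=\E[\Xi^u(s)\,|\,\F_s],\qquad \Xi^u(s)=\int_s^T\Phi(r,s)^\top F_2u\,dr .
\end{equation}
In particular, $|u|\leqslant M$ implies $|\eta^u|\leqslant cM$. Standard linear estimates give $\E[N^u](T)\leqslant c\|u\|^2$ and
\begin{equation}\label{stab}
\E\sup_s\big(|x^u-x^{u'}|^2+|\eta^u-\eta^{u'}|^2\big)+\|\zeta^u-\zeta^{u'}\|^2\leqslant c\|u-u'\|^2 .
\end{equation}

Our third assumption says that the leader can produce any value of $\eta^u(t)$ by a deterministic continuation.

\textbf{(H3)} For every $t<T$, the system $\dot\rho=-\hat A^\top\rho-F_2u$ is controllable on $[t,T]$.

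It holds, for instance, if $G_1B_2(T-)$ has rank $n$. We show in Theorem \ref{thmC} that it holds for almost all constant coefficients, even when $m_2=1$.

We next record the open-loop solution. Consider a function $\mathcal V(s,X)=\la PX,X\ra+2\la\varphi,X\ra+\psi$ of $X=(x,p)\in\R^{2n}$. Write $P=\left(\begin{smallmatrix}P_1&P_2\\P_2^\top&P_4\end{smallmatrix}\right)$, $q=\frac12\nabla_x\mathcal V$, $e=\frac12\nabla_p\mathcal V$, and
\[
u^*=-R_2^{-1}(B_2^\top q+F_2^\top p),\qquad Z_j=(C_jx+\sigma_j,\,C_jp).
\]
We require $\mathcal V(T,x,p)=\la G_2x,x\ra$ and
\begin{equation}\label{ric}
\mathcal V_s+2\la q,\hat Ax+F_1e+b\ra+2\la e,\hat Ap\ra+\sum_j\la PZ_j,Z_j\ra+\la Q_2x,x\ra-\la R_2u^*,u^*\ra=0 .
\end{equation}
For $d=1$ the quadratic part of (\ref{ric}) is the cross-coupled Riccati system of \cite{LS}. Given $P$, the functions $\varphi$ and $\psi$ are found successively from linear equations. See \cite{Yong,HJX} for related equations.

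\begin{mypro}\label{open}
Equation (\ref{ric}) has a solution on $[0,T]$. Let $(\bar x,\bar p)$ start from $(x_0,0)$ and solve
\begin{equation}\label{opt}
d\bar x=(\hat A\bar x+F_1e+B_2u^*+b)ds+\Sigma(s,\bar x)dW,\qquad d\bar p=(\hat A\bar p+F_1q)ds+\sum_jC_j\bar p\,dW^j,
\end{equation}
with $q,e,u^*$ evaluated at $(s,\bar x,\bar p)$, and put $\bar u=u^*(s,\bar x,\bar p)$. On every basis, $x^{\bar u}=\bar x$, $J(x_0;\bar u)=V_2(x_0)=\mathcal V(0,x_0,0)$, and
\begin{gather}
\|u-\bar u\|^2\leqslant c\,[J(x_0;u)-V_2(x_0)]\quad\text{for every control }u,\label{convex}\\
\zeta^{\bar u}v=P_2^\top\Sigma(s,\bar x)v+P_4C[v]\bar p,\qquad v\in\R^d.\label{zeta}
\end{gather}
Under (H3), $P_4(s)<0$ for $s<T$. If $Q_2>0$, then $P_1(0)>0$.
\end{mypro}

\begin{proof}
Suppose that (\ref{ric}) is solved on $[t,T]$. Start (\ref{fb}) from $x$ at time $t$, and denote the cost by $J_t$. Given $u$, let $p(\cdot)$ start from $p$ and solve the second equation of (\ref{opt}) with $x^u$ in place of $\bar x$. By (\ref{ric}), the drift of $\mathcal V(s,x^u,p(s))-2\la p(s),\eta^u\ra$ is $\la R_2u^*,u^*-2u\ra-\la Q_2x^u,x^u\ra$. Hence
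\begin{equation}\label{square}
J_t(x;u)+2\la p,\E\eta^u(t)\ra=\mathcal V(t,x,p)+\E\int_t^T\la R_2(u-u^*),u-u^*\ra ds .
\end{equation}
Differentiating (\ref{ric}) in $p$ shows that, along (\ref{opt}), the process $e$ solves the backward equation in (\ref{fb}) with control $u^*$ and integrand (\ref{zeta}). Thus the left side of (\ref{square}) has minimum $\mathcal V(t,x,p)$, attained along (\ref{opt}).

Since $P$ does not depend on the $\sigma_j$, take them to be zero for the moment. The choice $u=0$ and the bound $|\E\eta^u(t)|\leqslant c\|u\|$ give $-c|p|^2\leqslant\la P(t)X,X\ra\leqslant c|x|^2$, uniformly in $t$. So $P$ does not blow up. If $x=0$ and $p\ne0$, (H3) provides $u$ with $\la p,\eta^u(t)\ra<0$, and a small multiple of it shows $\la P_4(t)p,p\ra<0$. If $p=0$, $x\neq0$ and $Q_2>0$, the attained minimum is positive. Finally, (\ref{convex}) holds because $J$ is quadratic and uniformly convex in $u$.
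\end{proof}

We now introduce the strategies of the leader.

\begin{mydef}\label{def1}
A {\it feedback} is a progressively measurable $\R^{m_2}$-valued functional $\Gamma(s,x,\xi)$ of the continuous paths $x,\xi$. It is {\it sampled} if, on each interval $[s_i,s_{i+1})$ of a finite partition, it equals a bounded continuous function of finitely many coordinates of $(x,\xi)$ at finitely many times not exceeding $s_i$. An {\it $M$-trajectory} from $x_0$ is a solution, on any basis, of
\[
dy=(\hat Ay+\beta)ds+\Sigma(s,y)dW,\qquad y(0)=x_0,
\]
with $\beta$ progressively measurable and $|\beta|\leqslant M$. A feedback $\Gamma$ is a {\it closed-loop strategy} if, for each $x_0$:

(i) it is bounded on the paths starting from $x_0$;

(ii) for all $M,\eps>0$ there is a sampled $\Gamma'$ such that $\|\Gamma(y,\xi)-\Gamma'(y,\xi)\|\leqslant\eps$ for every $M$-trajectory $y$ from $x_0$.
\end{mydef}

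\begin{mydef}\label{def2}
An {\it equilibrium} of a feedback $\Gamma$ at $x_0$ is a control $u$, on some basis, such that $u=\Gamma(x^u,\xi)$ a.e. We call $\Gamma$ {\it determinate} if, for every $x_0$, it has exactly one equilibrium on every basis, given by the same functional of $(W,\xi)$. The {\it guaranteed cost} $\bar J(x_0;\Gamma)$ is the supremum of $J(x_0;u)$ over all equilibria. The {\it closed-loop value} is
\[
V^c(x_0)=\inf\{\bar J(x_0;\Gamma):\Gamma\text{ is a closed-loop strategy}\}.
\]
\end{mydef}

\begin{Remark}\label{class}
The following are closed-loop strategies.

(a) Bounded continuous feedbacks. This follows from the tightness of the $M$-trajectories and uniform continuity on compact sets.

(b) All bounded feedbacks, if $\Sigma\Sigma^\top$ is uniformly positive definite. By Girsanov's theorem, the laws of $(y,\xi)$ then have densities bounded in $L^2$ relative to the law for $\beta=0$. Under the latter law the sampled feedbacks are dense in $L^4$.

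(c) The outputs $u=f(s,z)$ of finite-dimensional controllers
\[
dz=\alpha_0(s,x,z)ds+\alpha_1(s,x,z)dx+\alpha_2(s,x,z)d\xi
\]
with fixed $z(0)$, which use finitely many components of $\xi$. Here all four functions are piecewise continuous in $s$ and locally Lipschitz in $(x,z)$ uniformly in $s$, $\alpha_0$ has linear growth, and $\alpha_1,\alpha_2,f$ are bounded. The Euler schemes are sampled feedbacks. By the usual stopped Gronwall estimate, their outputs converge in $\|\cdot\|$, uniformly over the $M$-trajectories with $|x_0|\leqslant M$. For each integer $M$ choose a scheme with error at most $2^{-M}$. The componentwise upper limit is a closed-loop strategy which equals the output along every such trajectory.
\end{Remark}

\section{LQ problem of the follower}

Fix $x_0$ and a closed-loop strategy $\Gamma$. The follower knows $W$, and the leader might hope to learn its hidden components from his behavior. We construct approximate equilibria in which this does not happen. Let $\U$ be the space of the leader's controls on the canonical basis. For a sequence $u^k$, we write $x^k,\eta^k,\zeta^k$ for the solutions of (\ref{fb}).

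\begin{mylem}\label{approx}
Let $0\leqslant\delta<T$. There are $u^k\in\U$, bounded by the bound of $\Gamma$ and vanishing on $[T-\delta,T]$, functions $\tau^k:[0,T]\to[0,T]$, and adapted processes $y^k$, such that
\begin{gather}
\|u^k-\mathbf 1_{[0,T-\delta)}\Gamma(x^k,\xi)\|+\sup_s|\tau^k(s)-s|+\|y^k-x^k\|\longrightarrow0,\label{app1}\\
\zeta^k(s)\,\Pi(\tau^k(s),y^k(s))=0\quad\text{a.e.}\label{app2}
\end{gather}
\end{mylem}

\begin{proof}
All controls with the stated bound generate $M$-trajectories for a single $M$. By Definition \ref{def1}, a radial truncation and a diagonal argument, we may assume that $\Gamma$ is sampled and vanishes on $[T-\delta,T]$. Let $\xi^0$ be the components of $\xi$ which it uses, and let $\xi'$ be $n$ other components. Take a grid $0=t_0<\dots<t_N=T$ of mesh $h$ containing all times that occur in $\Gamma$. Write $\Delta_i$ for the increment over $[t_i,t_{i+1}]$. Set $y_0=x_0$ and
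\begin{equation}\label{chain}
y_{i+1}=y_i+\int_{t_i}^{t_{i+1}}(\hat Ay_i+F_1a_i+B_2u+b)ds+\Sigma(t_i,y_i)\Delta_iW+h\Delta_i\xi' .
\end{equation}
On $[t_i,t_{i+1})$, the control $u$ is the value of $\Gamma$ on the samples $H_i=(y_l,\xi^0(t_l))_{l\leqslant i}$. The vectors $a_i$ are Borel functions of $H_i$, which we choose by backward induction.

Suppose that $a_l$ has been chosen for $l>i$. Restart the chain from a given value of $H_i$ with $a_i=a$, and let $G(H_i,a)$ be the expectation of $\Xi^u(t_i)$. The function $G$ is Borel, and it is bounded by a constant depending only on the data and the bound of $\Gamma$. It is continuous in $a$. Indeed, $a$ and the nondegenerate Gaussian vector $h\Delta_i\xi'$ enter only through $y_{i+1}$, and this vector is independent of all the other randomness. Brouwer's theorem and measurable selection give a bounded Borel function with $a_i(H_i)=G(H_i,a_i(H_i))$. By (\ref{eta}), the resulting control satisfies $\eta^u(t_i)=a_i(H_i)$ for all $i<N$.

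The $L^2$ norms of the drift and of the martingale part of $\eta^u$ are bounded uniformly in $h$. Therefore
\[
\sum_i\E\int_{t_i}^{t_{i+1}}|\eta^u(s)-a_i|^2ds\leqslant ch .
\]
Comparing (\ref{chain}) with (\ref{fb}) by Gronwall's inequality, we obtain
\[
\max_i\sup_{t_i\leqslant s\leqslant t_{i+1}}\E|x^u(s)-y_i|^2\longrightarrow0\qquad(h\to0).
\]
Since $\Gamma$ is sampled, (\ref{app1}) follows, with $(\tau(s),y(s))=(t_i,y_i)$ on $[t_i,t_{i+1})$.

For $s\in[t_i,t_{i+1}]$, the matrices $\Phi(r,s)$, $r\geqslant s$, are independent of $\F_s$. Hence (\ref{eta}) shows that $\eta^u(s)$ is a function of $H_i$, $\Sigma(t_i,y_i)[W(s)-W(t_i)]$ and $\xi(s)-\xi(t_i)$. Given $\F_{t_i}$, the continuous process $\eta^u$ on this interval is thus independent of $\Pi(t_i,y_i)[W-W(t_i)]$. Their quadratic covariation vanishes, which is (\ref{app2}).
\end{proof}

\begin{mylem}\label{limit}
Let $u^k\in\U$ be uniformly bounded, with $\|u^k-\Gamma(x^k,\xi)\|\to0$. Then a subsequence of $J(x_0;u^k)$ converges to the cost of an equilibrium of $\Gamma$.
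\end{mylem}

\begin{proof}
The $\eta^k$ are uniformly bounded, so the continuous processes $(W,\xi,\Phi,x^k,\int_0^\cdot u^k,\int_0^\cdot\eta^k)$ are tight. Along a subsequence they converge in law to $(W,\xi,\Phi,x,\int_0^\cdot u,\int_0^\cdot\eta)$, where $u,\eta$ obey the same bounds. Equip the limit with its augmented natural filtration. Independence of the future increments of $(W,\xi)$ from the past is preserved, so this is a basis. By convergence of stochastic integrals \cite{KuP}, $(x,u,\eta)$ satisfies the first equation of (\ref{fb}).

Let $t<t'$, and let $\Upsilon$ be a bounded continuous function of the six paths stopped at $t$. By (\ref{eta}), $\E[\Upsilon\int_t^{t'}(\eta^k-\Xi^{u^k})ds]=0$. The variable inside the expectation is uniformly integrable. It is continuous on the set of paths for which $\Phi$ is invertible and the last two components have the given Lipschitz bound. So the identity passes to the limit. It says that the continuous process $\int_0^\cdot(\eta-\eta^u)ds$ of finite variation is a martingale. Hence $\eta=\eta^u$ a.e., and $x=x^u$.

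All the $x^k$ and $x$ are $M$-trajectories for one $M$. Take $\Gamma'$ as in Definition \ref{def1}(ii). Lower semicontinuity gives
\[
\|u-\Gamma'(x,\xi)\|\leqslant\limsup_k\|u^k-\Gamma'(x^k,\xi)\|\leqslant\eps .
\]
Thus $\|u-\Gamma(x,\xi)\|\leqslant2\eps$ for every $\eps$, and $u$ is an equilibrium. Moreover $\|R_2^{1/2}\Gamma'(x^k,\xi)\|\to\|R_2^{1/2}\Gamma'(x,\xi)\|$, so the same display yields convergence of the control costs. The state costs converge by uniform integrability.
\end{proof}

The two lemmas, with $\delta=0$, and Proposition \ref{open} give the following result. It shows that the leader cannot lower her guaranteed cost by making the closed-loop system unsolvable.

\begin{mythm}\label{exist}
Every closed-loop strategy has an equilibrium at every initial state. In particular, $V^c\geqslant V_2$.
\end{mythm}

\section{LQ problem of the leader}

In this section (H3) is assumed unless it is part of the conclusion. We first construct determinate strategies.

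Fix $\delta\in(0,T)$ and put $T'=T-\delta$. Let $\U_\delta$ consist of the $u\in\U$ such that $u(s)$ is $\F_{s\wedge T'}$-measurable. The union of these spaces is dense in $\U$. A {\it reference control} is a step process $u^0\in\U_\delta$ whose values are $C_b^\infty$ functions of $Z(r_1),\dots,Z(r_k)$. Here $r_l\leqslant T'$, $Z=(W,\xi^0)$, and $\xi^0$ consists of finitely many components of $\xi$. Reference controls are dense in $\U_\delta$.

Write $u^0(s)=f(s,(Z(r_l))_l)$. By (\ref{eta}), $\eta^0(s):=\eta^{u^0}(s)=\theta(s,(Z(s\wedge r_l))_l)$, where
\[
\theta(s,z)=\E\int_s^T\Phi(r,s)^\top F_2(r)f\big(r,(z_l+Z(r_l)-Z(s\wedge r_l))_l\big)dr .
\]
The function $\theta$ and its derivatives in $z$ are bounded and continuous. The martingale part of $\eta^0$ is $\int(\zeta^0dW+\lambda^0d\xi^0)$, with $(\zeta^0,\lambda^0)=\sum_{l:r_l>s}\partial_{z_l}\theta$. Thus $u^0,\eta^0,\zeta^0,\lambda^0$ are bounded Lipschitz functions of $(Z(s\wedge r_l))_l$, piecewise continuous in $s$. After $T'$ the integrands $\zeta^0,\lambda^0$ vanish, and for every $z$,
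\begin{equation}\label{tail}
\partial_s\theta=-\hat A^\top\theta-F_2f\quad\text{on }[T',T],\qquad\theta(T,z)=0 .
\end{equation}
By (H3), there is a piecewise continuous matrix function $D$ such that the control $D(s)\rho(T')$ steers $\dot\rho=-\hat A^\top\rho-F_2u$ from any $\rho(T')$ to $\rho(T)=0$.

For $\eps>0$, define the following functions of $(s,x)$:
\[
K_\eps=(\Sigma^\top\Sigma+\eps^2I)^{-1}\Sigma^\top,\qquad \Pi_\eps=\eps^2(\Sigma^\top\Sigma+\eps^2I)^{-1},\qquad S_\eps=(2\Pi_\eps-\Pi_\eps^2)^{1/2}.
\]
They are bounded, continuous, and locally Lipschitz in $x$. Moreover,
\begin{equation}\label{ident}
K_\eps\Sigma=I-\Pi_\eps,\qquad (I-\Pi_\eps)^2+S_\eps^2=I,\qquad \Sigma\Pi_\eps\Sigma^\top\leqslant\eps^2I .
\end{equation}
Let $\kappa\geqslant0$ and $R>0$. Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the ball of radius $R$. Let $\xi'$ and $\xi''$ be further disjoint blocks of $\xi$, of sizes $d$ and $n$. The {\it controller} reads the state $x$ and computes
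\begin{equation}\label{ctrl}
\left\{\begin{aligned}
d\hat W&=K_\eps(s,x)\big[dx-(\hat Ax+F_1\mu+B_2u+b)ds\big]+S_\eps(s,x)d\xi',\\
d\mu&=-\big[\hat A^\top\mu+\chi(\mu)\,\C\big(\hat\zeta(I-\Pi_\eps(s,x))\big)+F_2u\big]ds\\
&\quad+\chi(\mu)\big[\hat\zeta\,d\hat W+\hat\lambda\,d\xi^0+\kappa\mathbf 1_{[0,T')}d\xi''\big],\\
u&=\hat u+\mathbf 1_{[T',T]}D(s)\big[\mu(T')-\hat\eta(T')\big],\\
\hat W(0)&=0,\qquad\mu(0)=\eta^0(0).
\end{aligned}\right.
\end{equation}
Here $\hat u,\hat\eta,\hat\zeta,\hat\lambda$ are the functionals $u^0,\eta^0,\zeta^0,\lambda^0$ evaluated on $(\hat W,\xi^0)$. The process $\hat W$ is the leader's substitute for $W$, and $\mu$ is her prediction of $\eta^u$.

\begin{mypro}\label{det}
The controller (\ref{ctrl}) defines a determinate closed-loop strategy. Its equilibrium belongs to $\U_\delta$ and satisfies
\begin{equation}\label{eq}
\eta^u=\mu,\qquad\zeta^u=\chi(\mu)\hat\zeta K_\eps\Sigma,\qquad d\hat W=(I-\Pi_\eps)dW+S_\eps d\xi' .
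\end{equation}
\end{mypro}

\begin{proof}
Before $T'$ and outside the support of $\chi$, the process $\mu$ solves $\dot\mu=-\hat A^\top\mu-F_2\hat u$. Hence $\mu$ and $u$ are bounded by a constant, whatever the input $x$. So Remark \ref{class}(c) applies, with memory $(\hat W(s\wedge r_l),\xi^0(s\wedge r_l))_l$ and $\mu(s\wedge T')$. By (\ref{tail}) and the choice of $D$, we also have $\mu(T)=0$ for every input.

Let $u$ be an equilibrium on any basis, and put $w=\eta^u-\mu$. The first equation of (\ref{ctrl}) becomes
\[
d\hat W=K_\eps F_1w\,ds+(I-\Pi_\eps)dW+S_\eps d\xi' .
\]
With $z=\zeta^u-\chi(\mu)\hat\zeta(I-\Pi_\eps)$, we obtain
\[
dw=-\big[(\hat A^\top+\chi(\mu)\hat\zeta K_\eps F_1)w+\C(z)\big]ds+z\,dW+dN,\qquad w(T)=0,
\]
where $N$ is a square integrable martingale orthogonal to $W$. This linear backward equation has bounded coefficients, so $w=0$ and $z=0$, as in the uniqueness argument of \cite{MPY}. This proves (\ref{eq}).

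Consequently $(x^u,\hat W,\mu)$ solves the {\it forward system} made of (\ref{ctrl}) and
\[
dx=(\hat Ax+F_1\mu+B_2u+b)ds+\Sigma(s,x)dW,\qquad x(0)=x_0 .
\]
Its coefficients are locally Lipschitz with linear growth, so it has a unique strong solution. Conversely, along that solution $\mu$ solves the backward equation of (\ref{fb}), so $u$ is an equilibrium.
\end{proof}

Let $V^d(x_0)$ be the infimum of the equilibrium costs of all controllers (\ref{ctrl}), over all $\delta,u^0,\eps,\kappa,R$. By Theorem \ref{exist} and Proposition \ref{det},
\begin{equation}\label{order}
V_2\leqslant V^c\leqslant V^d .
\end{equation}
As in \cite{LS}, one strategy can serve all initial states, although ours reads $x(0)$ as part of the observed path.

\begin{mypro}\label{patch}
For every $\gamma>0$ there is a determinate closed-loop strategy $\Gamma$ such that $\bar J(x_0;\Gamma)\leqslant V^d(x_0)+\gamma$ for all $x_0\in\R^n$.
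\end{mypro}

\begin{proof}
The cost of each controller is continuous in $x_0$. By the Lindel\"of property, applied to the strict epigraphs, a sequence $\Gamma_k$ of controllers has the same pointwise infimum $V^d$. Let $k(x_0)$ be the first index with $\bar J(x_0;\Gamma_k)<V^d(x_0)+\gamma$. This function is Borel, and $\Gamma=\Gamma_{k(x(0))}$ has the required properties.
\end{proof}

To estimate $V^d$, we use the forward system with $\chi\equiv1$. By (\ref{ident}) and (\ref{eq}), $(\hat W,\xi^0,\xi'')$ is a Brownian motion. Let $\hat x$ be the functional $x^{u^0}$ evaluated on $(\hat W,\xi^0)$, and put
\[
g=\C\big(\hat\zeta\,\Pi_\eps(s,x)\big),\qquad\rho=\mu-\hat\eta,\qquad\Delta=x-\hat x .
\]

\begin{mylem}\label{est}
For every stopping time $\tau\leqslant T'$,
\begin{equation}\label{e1}
\E\sup_{s\leqslant\tau}|\Delta|^2\leqslant c\Big\{\eps^2+\kappa^2+\E\Big(\int_0^\tau|g|ds\Big)^2\Big\}.
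\end{equation}
Further, with a constant $c_\delta$ independent of $u^0,\eps,\kappa$,
\begin{equation}\label{e2}
V^d(x_0)^{1/2}\leqslant J(x_0;u^0)^{1/2}+c_\delta\Big\{\eps^2+\kappa^2+\E\Big(\int_0^{T'}|g|ds\Big)^2\Big\}^{1/2}.
\end{equation}
\end{mylem}

\begin{proof}
We have $\rho(0)=\Delta(0)=0$, $u-\hat u=\mathbf 1_{[T',T]}D\rho(T')$, and
\begin{equation}\label{diff}
\left\{\begin{aligned}
d\rho&=[-\hat A^\top\rho+g-F_2(u-\hat u)]ds+\kappa\mathbf 1_{[0,T')}d\xi'',\\
d\Delta&=[\hat A\Delta+F_1\rho+B_2(u-\hat u)]ds+\sum_jC_j\Delta\,d\hat W^j+\Sigma(s,x)(dW-d\hat W).
\end{aligned}\right.
\end{equation}
The last term has covariance rate $2\Sigma\Pi_\eps\Sigma^\top\leqslant2\eps^2I$. Linear SDE estimates give (\ref{e1}). They also bound $\E\sup_{s\leqslant T}|\Delta|^2+\|u-\hat u\|^2$ by $c_\delta$ times the expression in braces in (\ref{e2}). The pair $(\hat x,\hat u)$ has the law of $(x^{u^0},u^0)$, and the cost is the square of a seminorm. Hence the cost of the system with $\chi\equiv1$ obeys the bound (\ref{e2}). The system with a cutoff agrees with it until $|\mu|$ reaches $R$, and has all moments bounded uniformly in $R$. Letting $R\to\infty$ completes the proof.
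\end{proof}

We can now prove the first main result.

\begin{mythm}\label{thmA}
Let (H1)--(H3) hold and let the noise be visible. Then
\begin{equation}\label{equal}
V^c(x_0)=V^d(x_0)=V_2(x_0)
\end{equation}
for Lebesgue almost every $x_0$. More precisely, (\ref{equal}) holds whenever the trajectory $x^0$ of the control $u=0$ satisfies $x^0(s)\in\mathcal G(s)$ for a.e.\ $(s,\omega)$. If $d=1$, $\sigma_1=0$ and $C_1$ is invertible a.e., then (\ref{equal}) holds for every $x_0$.
\end{mythm}

The difficulty is that the controlled state could remain where the noise cannot be seen. The term $\kappa\,d\xi''$ in (\ref{ctrl}) is there to prevent this.

\begin{proof}
We always have $\mathcal N(s)\subset\ker\Sigma(s,x)$. So $\mathcal G(s)$ is the set where the polynomial
\[
\pi_s(x)=\text{sum of the squares of the minors of $\Sigma(s,x)$ of order }d-\dim\mathcal N(s)
\]
does not vanish. By visibility, $\pi_s\not\equiv0$ for a.e.\ $s$. Now $x^0(s)-\Phi(s)x_0$ does not depend on $x_0$, and $\Phi(s)$ is invertible. By Fubini's theorem, the condition on $x^0$ holds for a.e.\ $x_0$. In the last case of the statement, $x^0=\Phi x_0$ satisfies it for every $x_0\neq0$, while $V^d(0)=0$. It remains to prove $V^d(x_0)\leqslant V_2(x_0)$ under this condition.

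{\it Step 1.} Fix $\delta$ and a reference control $u^1\in\U_\delta$. Let
\[
d\beta=-\hat A^\top\beta\,ds+d\xi'',\qquad dy=(\hat Ay+F_1\beta)ds+\sum_jC_jy\,dW^j,\qquad\beta(0)=y(0)=0 .
\]
For a.e.\ $(s,\omega)$, the function $(\nu,\kappa)\mapsto\pi_s(x^{\nu u^1}(s)+\kappa y(s))$ is a polynomial which does not vanish at $(0,0)$. By Fubini's theorem, for almost every $(\nu,\kappa)$ we have
\begin{equation}\label{seen}
x^{\nu u^1}(s)+\kappa y(s)\in\mathcal G(s)\quad\text{for a.e. }(s,\omega).
\end{equation}
Fix such a pair with $\kappa>0$, and take $u^0=\nu u^1$.

{\it Step 2.} Let $\ell_\eps(s,x)$ be the norm of the linear map $\zeta\mapsto\C(\zeta\Pi_\eps(s,x))$. It is uniformly bounded. If $v_i$ is an orthonormal eigenbasis of $\Sigma^\top\Sigma$ with eigenvalues $\varsigma_i$, then
\[
\C(\zeta\Pi_\eps)=\sum_i\frac{\eps^2}{\varsigma_i+\eps^2}\,C[v_i]^\top\zeta v_i .
\]
For $x\in\mathcal G(s)$ the terms with $\varsigma_i=0$ vanish. Hence, for each $s$, $\ell_\eps(s,\cdot)\to0$ locally uniformly on the open set $\mathcal G(s)$.

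{\it Step 3.} Since $\zeta^0$ is bounded, $|g|\leqslant c\,\ell_\eps(s,x)\leqslant c$. By Girsanov's theorem, there is a measure $\mathbb Q_\eps$ under which $\tilde\xi=\xi''+\kappa^{-1}\int_0^\cdot g\,ds$ is a Brownian motion jointly with $(W,\xi^0,\xi')$. The density $d\mathbb P/d\mathbb Q_\eps$ is bounded in $L^2(\mathbb Q_\eps)$, uniformly in $\eps$.

Let $\hat\beta,\hat y$ be the functionals $\beta,y$ evaluated on $(\hat W,\tilde\xi)$. On $[0,T']$, (\ref{diff}) gives $\rho=\kappa\hat\beta$, and then
\[
\E^{\mathbb Q_\eps}\sup_{s\leqslant T'}|x-\hat x-\kappa\hat y|^2\leqslant c\eps^2 .
\]
The $\mathbb Q_\eps$-law of $\hat x+\kappa\hat y$ is that of the process in (\ref{seen}), and does not depend on $\eps$. By Step 2, $\E^{\mathbb Q_\eps}\ell_\eps(s,x(s))^4\to0$ for a.e.\ $s\leqslant T'$. The Cauchy--Schwarz inequality and dominated convergence yield $\E\int_0^{T'}|g|^2ds\to0$.

Thus (\ref{e2}) gives $V^d(x_0)^{1/2}\leqslant J(x_0;\nu u^1)^{1/2}+c_\delta\kappa$. Let $(\nu,\kappa)\to(1,0)$, and then take the infimum over $u^1$ and $\delta$. By density, $V^d(x_0)\leqslant V_2(x_0)$, and (\ref{order}) finishes the proof.
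\end{proof}

We turn to the converse. Let $\mathcal O$ be the relatively open subset of $[0,T]\times\R^n$ on which the rank of $\Sigma$ is locally constant. On $\mathcal O$ the projection $\Pi$ is continuous.

\begin{mythm}\label{thmB}
Let (H1)--(H3) hold. If $V^c(x_0)=V_2(x_0)$, then for a.e.\ $(s,\omega)$ with $(s,\bar x(s))\in\mathcal O$,
\begin{equation}\label{nec}
C[v]\bar p(s)=0\qquad\text{for all }v\in\ker\Sigma(s,\bar x(s)).
\end{equation}
In particular, $V^c(x_0)>V_2(x_0)$ if $(0,x_0)\in\mathcal O$ and
\begin{equation}\label{test}
\Sigma(0,x_0)v=0,\qquad C[v](0)F_1(0)\nabla V_2(x_0)\neq0\qquad\text{for some }v\in\R^d .
\end{equation}
\end{mythm}

\begin{proof}
Suppose that the values agree. For each $k$ take a closed-loop strategy with guaranteed cost below $V_2(x_0)+1/k$. Apply Lemmas \ref{approx} and \ref{limit} to it, with $\delta=0$, and select one term of the resulting sequence. We obtain $u^k\in\U$ and $\tau^k,y^k$ satisfying (\ref{app2}), with
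\[
J(x_0;u^k)<V_2(x_0)+1/k,\qquad\sup_s|\tau^k(s)-s|+\|y^k-x^k\|<1/k .
\]
By (\ref{convex}) and (\ref{stab}), along a subsequence $(\tau^k,y^k,\zeta^k)\to(s,\bar x,\zeta^{\bar u})$ a.e. Hence $\zeta^{\bar u}\Pi(s,\bar x)=0$ a.e.\ on $\{(s,\bar x)\in\mathcal O\}$. Since $P_4$ is invertible, (\ref{zeta}) gives (\ref{nec}).

If $(0,x_0)\in\mathcal O$, then by continuity, almost surely $C[\Pi(s,\bar x(s))v]\bar p(s)=0$ for all small $s$ and all $v$. Also
\begin{equation}\label{small}
\frac{\bar p(s)}s=\frac1s\int_0^s\Phi(s,r)F_1q\,dr\longrightarrow\frac12F_1(0)\nabla V_2(x_0)\qquad(s\downarrow0).
\end{equation}
This rules out (\ref{test}).
\end{proof}

\begin{mythm}\label{thmC}
(i) Fix constant $C_j,\sigma_j$. The equality $V^c=V_2$ holds a.e.\ for all games with these diffusion coefficients that satisfy (H1)--(H3) if and only if the noise is visible.

(ii) Fix $T$, $n\geqslant2$ and $m_1,m_2,d\geqslant1$. Consider constant coefficients with $\sigma_j=0$ and positive definite weights. For Lebesgue almost every choice of the coefficients and of $x_0$, (H3) holds and
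\[
V^c(x_0)=V_2(x_0)\quad\text{if }d\leqslant n,\qquad\qquad V^c(x_0)>V_2(x_0)\quad\text{if }d>n .
\]
\end{mythm}

\begin{proof}
(i) Sufficiency is Theorem \ref{thmA}. Suppose that the noise is not visible, and let $\Sigma(x^*)$ have maximal rank. There is $v\in\ker\Sigma(x^*)\setminus\mathcal N$, and necessarily $C[v]\neq0$. Choose a column $B_1$ with $C[v]B_1\neq0$. Take $A=0$, $B_2=I$ and identity weights, so that (H3) holds. For $x_0$ near $x^*$ we have $(0,x_0)\in\mathcal O$ and $C[\Pi(x_0)v]B_1\neq0$. Since $P_1(0)>0$, the function $B_1^\top\nabla V_2$ vanishes only on a hyperplane. Thus (\ref{test}) holds on a nonempty open set.

(ii) The parameter domain is open and connected. Let $\dot\Psi=\hat A\Psi$, $\Psi(T)=I$. Condition (H3) holds if the derivatives of $F_2^\top\Psi$ at $T$, of orders $0,\dots,n-1$, have no common null vector. These derivatives are polynomials in $R_1^{-1}$ and the other data. Take $B_1=0$, $C_j=0$, $Q_1=0$, $G_1=I$, and a skew-symmetric $A$ with $(A,B_2)$ controllable. For example, $A$ may be tridiagonal with nonzero entries next to the diagonal, and the first column of $B_2$ the first unit vector. Then $P^1=I$, and the condition is Kalman's rank condition. So one of the relevant minors is a nonzero polynomial, and (H3) holds almost everywhere.

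If $d\leqslant n$, the first columns of the $C_j$ are linearly independent for almost all coefficients. The noise is then visible, and Theorem \ref{thmA} applies.

Let $d>n$. Almost everywhere, $\Sigma(x_0)$ has rank $n$, so $(0,x_0)\in\mathcal O$. Put $w=F_1P_1(0)x_0$. Condition (\ref{test}) holds if the vectors $(C_jx_0,C_jw)\in\R^{2n}$, $1\leqslant j\leqslant n+1$, are linearly independent. Their Gram determinant is real analytic in the parameters, so it suffices to find one point where it is not zero. Start with $C_j=0$ and $B_1$ of rank one. Then $F_1P_1(0)$ has rank one, and we may choose $x_0$ such that $x_0$ and $w$ are independent. Choose $C_j^*$ for which the $n+1$ vectors $(C_j^*x_0,C_j^*w)$ are independent. Since $w$ is continuous in the data, the determinant is nonzero at $C_j=tC_j^*$ for small $t\neq0$.
\end{proof}

The next theorem identifies the closed-loop value when $\Sigma$ has constant rank, in particular when the diffusion is nondegenerate. Consider the forward controlled system
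\begin{equation}\label{markov}
\left\{\begin{aligned}
dx&=(\hat Ax+F_1\eta+B_2u+b)ds+\Sigma(s,x)dW,\\
d\eta&=-\big[\hat A^\top\eta+\C(L\Sigma(s,x))+F_2u\big]ds+L\Sigma(s,x)dW+\Lambda\,d\xi .
\end{aligned}\right.
\end{equation}
The controls $(u,L,\Lambda)$ are bounded and progressively measurable on the canonical basis, $L$ is $n\times n$, and $\Lambda$ has finitely many nonzero columns. Let $\Psi_\delta(x,\eta)$ be the least cost of the leader on $[T',T]$, starting from $(x,\eta)$, when $L=\Lambda=0$ and $u$ is a deterministic $L^2$ function with $\eta(T)=0$. By (H2) and (H3), $\Psi_\delta$ is a quadratic polynomial and the minimizer is affine in $(x,\eta)$. Put
\[
\mathcal W_\delta(x_0,\eta_0)=\inf_{u,L,\Lambda}\E\bigg\{\int_0^{T'}\big[\la Q_2x,x\ra+\la R_2u,u\ra\big]ds+\Psi_\delta(x(T'),\eta(T'))\bigg\},
\]
where (\ref{markov}) starts from $(x_0,\eta_0)$. This Markov problem has no backward equation and no state constraint.

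\begin{mythm}\label{thmD}
Let (H1)--(H3) hold and let $\Sigma$ have constant rank on $[0,T]\times\R^n$. Then for every $x_0$,
\begin{equation}\label{value}
\begin{aligned}
V^c(x_0)=V^d(x_0)&=\inf\Big\{J(x_0;u):u\in\bigcup_{\delta}\U_\delta,\ \ \zeta^u\,\Pi(s,x^u)=0\text{ a.e.}\Big\}\\
&=\inf_{0<\delta<T}\ \inf_{\eta_0\in\R^n}\mathcal W_\delta(x_0,\eta_0).
\end{aligned}
\end{equation}
\end{mythm}

\begin{proof}
{\it Step 1.} Fix $\delta$. Let $u^k$ be a bounded sequence in $\U_\delta$ such that the variables $\int_0^T|\zeta^k|^2ds$ are uniformly integrable and
\[
\omega_k:=\int_0^T|\zeta^k\Pi(s,x^k)|ds\longrightarrow0\quad\text{in }L^1 .
\]
We claim that $V^d(x_0)\leqslant\liminf_kJ(x_0;u^k)$.

By (\ref{stab}) and the continuity of $\Pi$, we may assume that each $u^k$ is a reference control. Uniform integrability gives $\E\omega_k^2\to0$. Apply Lemma \ref{est} with $u^0=u^k$, $\kappa=0$ and $\eps=1/k$. For $l>2|x_0|$, let $\tau$ be the first time at which $|x|+|\hat x|$ or $\int_0^\cdot|\hat\zeta|^2ds$ reaches $l$, capped at $T'$. Since $|g|\leqslant c|\hat\zeta|$, (\ref{e1}) gives $\mathbb P(\tau<T')\leqslant c/l$, uniformly in $k$.

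Because the rank is constant, the nonzero singular values of $\Sigma$ are bounded below on compact sets, and $\Pi$ is locally Lipschitz in $x$. Therefore, before $\tau$,
\[
|g|\leqslant c|\hat\zeta\,\Pi(s,\hat x)|+c_l|\hat\zeta|(\eps^2+|\Delta|).
\]
Put $a(t)=\E(\int_0^{t\wedge\tau}|g|ds)^2$. The Cauchy--Schwarz inequality and (\ref{e1}) give
\[
a(t)\leqslant c\,\E\omega_k^2+c_l\Big(\eps^2+\int_0^ta(s)ds\Big).
\]
Hence $a(T')\to0$ for each $l$, and so $\int_0^{T'}|g|ds\to0$ in probability. Its square is at most $c\int_0^T|\hat\zeta|^2ds$, so it also tends to zero in $L^2$. The claim follows from (\ref{e2}).

{\it Step 2.} Denote the two infima in (\ref{value}) by $V'$ and $V''$. Step 1, applied to constant sequences, gives $V^d\leqslant V'$. A control of (\ref{markov}), continued after $T'$ by the minimizer defining $\Psi_\delta$, yields $u\in\U_\delta$ with $\zeta^u=L\Sigma(s,x^u)$. Thus $V'\leqslant V''$. By Proposition \ref{det}, the equilibrium of a controller solves (\ref{markov}) on $[0,T']$ with bounded controls, and its conditional cost after $T'$ is at least $\Psi_\delta$. Thus $V''\leqslant V^d$.

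{\it Step 3.} Let $\Gamma$ be any closed-loop strategy. For $\delta>0$, take $u^k$ from Lemma \ref{approx}. These controls belong to $\U_\delta$ and are uniformly bounded, so $\int_0^T|\zeta^k|^2ds$ is bounded in $L^2$. By (\ref{app2}),
\[
|\zeta^k\Pi(s,x^k)|\leqslant|\zeta^k|\,|\Pi(s,x^k)-\Pi(\tau^k,y^k)| .
\]
The last factor is bounded, and tends to zero in measure by (\ref{app1}) and tightness. So Step 1 applies. For each $\delta$ we can therefore select a term $u^\delta$ such that
\[
J(x_0;u^\delta)\geqslant V^d(x_0)-\delta,\qquad\|u^\delta-\Gamma(x^{u^\delta},\xi)\|\leqslant c\sqrt\delta .
\]
Let $\delta\to0$. Lemma \ref{limit} gives an equilibrium of $\Gamma$ with cost at least $V^d(x_0)$. Hence $V^c\geqslant V^d$, and (\ref{order}) completes the proof.
\end{proof}

In the nondegenerate case, a gap can persist even if the leader uses arbitrary feedbacks and selects the equilibrium herself.

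\begin{mypro}\label{all}
Let the coefficients be constant and let $\Sigma\Sigma^\top$ be uniformly positive definite. Suppose that, on a set of $(s,\omega)$ of positive measure,
\begin{equation}\label{load}
(B_2^\top P_2+F_2^\top)C[v]\bar p(s)\neq0\quad\text{for some }v\in\ker\Sigma(\bar x(s)).
\end{equation}
Then the infimum of $J(x_0;u)$ over all equilibria of all feedbacks is larger than $V_2(x_0)$.
\end{mypro}

\begin{proof}
Otherwise, by (\ref{convex}), there are equilibria $u^k=\Gamma^k(x^k,\xi)$ with $\|u^k-\bar u\|\to0$. Put $M^k=\int\Pi(x^k)dW$ and $\bar M=\int\Pi(\bar x)dW$. Then $\E\sup_s|M^k-\bar M|^2\to0$.

Let $\mathbb P_0$ be the law of $(y,\xi,M)$, where $dy=\hat Ay\,ds+\Sigma(y)dW$, $y(0)=x_0$, and $M=\int\Pi(y)dW$. The drift $F_1\eta^k+B_2u^k+b$ equals $\Sigma\vartheta^k$, with $\Pi\vartheta^k=0$ and $\|\vartheta^k\|\leqslant c$. By Girsanov's theorem, the law of $(x^k,\xi,M^k)$ has relative entropy at most $\frac12\|\vartheta^k\|^2\leqslant H$ with respect to $\mathbb P_0$, for a constant $H$.

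Under $\mathbb P_0$, $y$ is the strong solution of an SDE driven by the Brownian motion $\int(\Sigma\Sigma^\top)^{-1/2}\Sigma\,dW$. Also $M=\int\Pi(y)dW'$, where $W'=\int\Pi\,dW+\int(I-\Pi)dW''$ and $W''$ is an auxiliary independent Brownian motion. The process $W'$ is a Brownian motion independent of $(y,\xi)$. Hence, given $(y,\xi)$, the process $M$ has independent centered increments with covariance rate at most $I$.

By (\ref{load}), there are components $\bar u_i,\bar M_j$, a time $t$, and constants $a,l,\varrho>0$ such that
\[
\mathbb P\big(|[\bar u_i,\bar M_j](t)|>a,\ [\bar u_i](t)<l\big)>\varrho .
\]
Along a subsequence, for a.e.\ $s$ we have $u^k(s)=\Gamma^k(s,x^k,\xi)$ a.s.\ and $\E|u^k(s)-\bar u(s)|^2\to0$. Choose among these times a grid of small mesh $h$, with end points close to $0$ and $t$. Write $\Delta_r$ for the increments on it. For large $k$, the event
\[
\Big\{\Big|\sum_r\Delta_ru^k_i\,\Delta_rM^k_j\Big|>a,\ \ \sum_r|\Delta_ru_i^k|^2<l\Big\}
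\]
has probability greater than $\varrho$. It is determined by $(x^k,\xi,M^k)$, and $u^k$ is a function of the first two components. By the conditional Chebyshev inequality, its $\mathbb P_0$-probability is at most $hl/a^2$. The entropy inequality gives $\varrho\log(a^2/(hl))\leqslant H+\log2$, which is false for small $h$.
\end{proof}

\begin{Example}
Consider the scalar game
\[
dx=(Ax+B_1u_1+B_2u_2)ds+Cx\,dW^1+\sigma\,dW^2
\]
with constant coefficients, positive weights and $B_1B_2C\sigma\neq0$. Here (H3) holds and $\Sigma$ has constant rank, so $V^c$ is given by (\ref{value}). The kernel of $\Sigma(x)$ is spanned by $v=(\sigma,-Cx)$, and $C[v]=C\sigma\neq0$. Since $b=0$ and $\varphi=0$, we have $\nabla V_2(x_0)=2P_1(0)x_0$. Theorem \ref{thmB} shows that $V^c(x_0)>V_2(x_0)$ for every $x_0\neq0$.

Proposition \ref{all} applies as well. Indeed, $\bar p(s)\neq0$ for small $s>0$ by (\ref{small}), and the analytic function $B_2(P_2+P^1)$ is nonzero at $T$. Thus the Riccati value is out of reach of every state feedback in this game.
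\end{Example}

Finally, we show that the infimum in Theorem \ref{thmA} need not be attained, even by unbounded or discontinuous feedbacks.

\begin{mypro}\label{exact}
Let $n=d=m_1=m_2=1$, $T=4$, $x_0=1$, and
\[
dx=\big(-\tfrac12x+u_1+\mathbf 1_{[2,4]}u_2\big)ds+x\,dW,
\]
with $Q_1=G_2=0$, $G_1=R_1=R_2=1$ and $Q_2=60\cdot\mathbf 1_{[0,1)}$. Then $V^c(1)=V^d(1)=V_2(1)=28$. However, every feedback which has an equilibrium of cost $28$ has equilibria of arbitrarily large cost.
\end{mypro}

\begin{proof}
Conditions (H1)--(H3) hold, so the three values agree by Theorem \ref{thmA}. Let $E(s)=e^{W(s)-s}$, so that $E^2$ is a martingale. Write $x=Ez$ and $u_i=Ev_i$, and let $\tilde\E$ denote expectation under $E(4)^2\,d\mathbb P$. The state equation, the follower's optimality condition and the leader's cost become
\[
\dot z=v_1+\mathbf 1_{[2,4]}v_2,\qquad v_1(s)=-\tilde\E[z(4)|\F_s],\qquad J=\tilde\E\Big\{60\int_0^1z^2ds+\int_0^4v_2^2ds\Big\}.
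\]
By Jensen's inequality, the optimal $v_2$ is deterministic, zero on $[0,2)$, and constant on $[2,4]$. If $z(4)=y$, this constant is $(5y-1)/2$, and
\[
J=60-60y+20y^2+\tfrac12(5y-1)^2 .
\]
The minimum is $28$, at $y=1$. Hence $\bar x=E\bar z$, where $\bar z=1-s$ on $[0,2]$ and $\bar z=s-3$ on $[2,4]$, and
\[
\bar u(s)=\mathbf 1_{[2,4]}(s)\,\frac{2\bar x(s)}{s-3}.
\]
If a feedback $\Gamma$ has an equilibrium of cost $28$, then by (\ref{convex}) it coincides with this linear rule almost everywhere under the law of $(\bar x,\xi)$.

Enlarge the canonical basis by an independent random variable $Y>0$, revealed at time $2$, with mean $1$ and finite variance. Put
\[
r(s)=1\ \text{ on }[0,2],\qquad r(s)=1+(Y-1)(s-2)\ \text{ on }[2,3],\qquad r(s)=Y\ \text{ on }[3,4].
\]
Then $z=r\bar z$ satisfies $z(4)=Y$, $\dot z=-1$ on $[0,2]$, and $\dot z=-Y+2r$ on $[2,4]$. Therefore the control $u=r\bar u$ has trajectory $x^u=r\bar x$, and it obeys the same linear rule.

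Now $x^u=\bar z\exp(W+\log r-s)$. Given $Y$, the function $\log r$ is Lipschitz and vanishes at $0$. By the Cameron--Martin theorem, the law of $(x^u,\xi)$ is equivalent to that of $(\bar x,\xi)$. So $u=\Gamma(x^u,\xi)$ a.e., and $u$ is an equilibrium of $\Gamma$. Its cost is
\[
20+4\,\E\int_2^4r^2ds=28+\tfrac{16}3\operatorname{Var}(Y),
\]
which can be arbitrarily large.
\end{proof}

\section{Concluding remarks}

In the model of \cite{LS}, under (H1)--(H3) and for almost every initial state, the leader can come arbitrarily close to the Riccati value without observing the noise. She can do so with a uniquely solvable closed-loop system. With several Brownian motions the answer depends on the kernel of the diffusion matrix. When its rank is constant, the Riccati value is replaced by (\ref{value}).

Several questions remain. When the noise is not visible and its rank varies, Theorem \ref{thmB} detects a gap, but we have not identified $V^c$. We do not know whether (H3), the public signal, or the exceptional set of initial states in Theorem \ref{thmA} can be removed. Controls in the diffusion are not covered. In that case the quadratic variation of the state carries information about the follower's action, and Section 3 would need a different argument.

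\end{document}
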